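# ONE CAUCHY–SCHWARZ STEP SUFFICES: A SHORT PROOF OF THE GENERATIVE ERROR BOUND FOR FEW-SHOT CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does calibrating a few score parameters on a few images give an accurate generator? The main theorem of the SUDA-MoG framework (Anonymous, 2027) answers with a Wasserstein bound whose sample term counts only the active parameters. Its proof first controls the empirical risk at every point of a finite grid. We prove the theorem without that intermediate estimate. One application of Cauchy–Schwarz directly bounds the probability of selecting a poor grid point. The argument cites no concentration theorem, optimizes no parameter, and does not divide the failure probability among events. It uses a subset of the original hypotheses and halves the coefficient of the complexity term under the square root.

## 1 INTRODUCTION

Few-shot adaptation reuses most of a pretrained diffusion model and estimates the rest from a small target sample. Anonymous (2027), henceforth *the source paper*, models this with Mixture-of-Gaussians (MoG) laws on latent factors. Its main result (Theorem 5.1, stated in full as Theorem C.8) concerns denoising score matching (DSM) over a finite grid. With $d_{\rm un}$ active parameters and $n$ examples, the estimation part of the generative error has order $\sqrt{d_{\rm un}\log n/n}$.

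The original proof shows that all empirical excess risks are close to their means, and then deduces that the minimizer is good. The theorem, however, concerns only which point is selected. This raises a question:

*Can we bound the probability of a poor selection without first bounding the deviations of the empirical risks?*

We can. A poor point is selected only if it does at least as well on the sample as one fixed good point. After exponentiating the losses, this says that a product of two nonnegative random variables is at least one. Cauchy–Schwarz bounds the squared probability of that event by the product of their means, and the hypotheses bound both means.

This note makes two contributions.

- **A shorter proof at full strength.** The passage from the moment hypothesis to the excess-risk bound becomes a single displayed inequality. The complete proof, in Appendix A.2, uses no lemma of the source paper and no result from learning theory.
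- **Smaller constants from fewer inputs.** The proof evaluates the moment hypothesis only at one pair of values $\pm\lambda$. For a grid of $M_n$ points and failure probability $\delta$, it replaces the original term $4\log(2M_n/\delta)$ by $2\log M_n+4\log(1/\delta)$.

## 2 RELATED WORK

**Diffusion adaptation theory.** Yang et al. (2024) study few-shot diffusion under low-dimensional structure, and Yang et al. (2026) analyze multi-subspace MoG scores. The model, assumptions and theorem considered here belong to the source paper. So does the deterministic passage from excess risk to Wasserstein error, which we reproduce.

**Fast rates for finite classes.** The underlying statistical bound is classical. Barron (1991) proves bounds of this type from a linear form of Bernstein's inequality and a union bound; van der Laan (2026) gives a recent account of Bernstein-condition methods. Mehta & Williamson (2014) and van Erven et al. (2015) apply the Cramér–Chernoff method to each poor hypothesis. That step is very short, but their comparator belongs to the class, whereas here the population optimum may lie off the grid. Mehta (2017) handles an approximate comparator by deriving a new Bernstein condition relative to it. Balázs et al. (2016) require a separate high-probability bound for the comparator.

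**Exponential-moment arguments.** Bounding an error indicator by a fractional power of a sum of ratios is Gallager's (1965) device from coding theory. Related square-root bounds appear in density estimation (Barron & Cover, 1991; Zhang, 2006). The closest work is the calculus of exponential stochastic inequalities (ESI) of Grünwald et al. (2023). They combine dependent exponential bounds by Hölder's inequality and observe that this improves on a union bound (their Corollary 9 and Remark 10). Neither device is ours. We apply the two together to the selection event, which removes the surrounding steps.

## 3 PRELIMINARIES

### 3.1 Factor Scores and Generation

Fix an encoder–decoder pair $(E,D)$, an invertible factor map $\Phi$, the shared–unshared roles and the inherited source parameters. All probabilities are conditional on these objects. We identify a model with its active parameter $\eta\in\Theta_{\rm un}$, which has $d_{\rm un}$ free coordinates, and write $S_\eta$ for its concatenated MoG score.

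A fixed sampler driven by $S_\eta$ has output law $Q_\eta$ in factor space. For the target image law $P_T$, put

$$g=D\circ\Phi^{-1},\qquad G_\eta=g_\#Q_\eta,\qquad Q_T=(\Phi\circ E)_\#P_T .$$

### 3.2 Calibration Objective

For $X\sim P_T$ and independent standard Gaussian noise $\epsilon$, let $\mathbf m_t=\Phi(E(X))+\sigma_t\epsilon$. The DSM loss is

$$\ell_\eta(X)=\mathbb E_{t,\epsilon}\|S_\eta(\mathbf m_t,t)+\epsilon/\sigma_t\|_2^2 .$$

Let $\eta^\dagger$ minimize $\mathbb E\ell_\eta(X)$ over $\Theta_{\rm un}$. Define the excess loss, excess risk and score distance by

$$f_\eta=\ell_\eta-\ell_{\eta^\dagger},\qquad e_\eta=\mathbb Ef_\eta(X)\ge0,\qquad 
\rho(\eta,\eta^\dagger)=\sup_t\big(\mathbb E\|S_\eta(\mathbf m_t,t)-S_{\eta^\dagger}(\mathbf m_t,t)\|_2^2\big)^{1/2}.$$

Given i.i.d. examples $X_1,\dots,X_n\sim P_T$, the estimator $\widehat\eta$ is any minimizer of $\sum_i\ell_\eta(X_i)$ over a finite grid $\Theta_n\subset\Theta_{\rm un}$. As in the source paper, the two fixed errors are

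$$E_{\rm approx}=L_gW_2(Q_{\eta^\dagger},Q_T),\qquad E_{\rm VAE}=W_2((D\circ E)_\#P_T,P_T),$$

where $L_g$ is the Lipschitz constant of $g$.

## 4 THEORETICAL ANALYSIS

### 4.1 Learnability by Direct Selection

The hypotheses are a stable sampler with Lipschitz decoding, curvature of the risk, and a grid that contains a good point $\eta_0$ and satisfies a Bernstein moment condition. Appendix A.1 states them and defines their constants. Each is among the hypotheses of the source paper's Theorem C.8.

**Theorem 4.1** (Generative error; Anonymous, 2027, Theorems 5.1 and C.8)**.** *Under Assumptions A.1–A.3, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$W_2(G_{\widehat\eta},P_T)\le E_{\rm approx}+E_{\rm VAE}+C_{\rm score}\sqrt{\frac{d_{\rm un}\log(An)+\log(2/\delta)}{n}},$$

*where $C_{\rm score}$ depends only on the constants $L_g,C_{\rm stab},c_{\rm curv},C_{\rm app},B,b$.*

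The proof rests on one observation. Suppose $\widehat\eta$ minimizes positive random variables $Z_\eta$ over the grid, and let $\mathcal B$ be a fixed set of grid points. If $\widehat\eta\in\mathcal B$, then $Z_{\eta_0}\sum_{\eta\in\mathcal B}Z_\eta^{-1}\ge1$. Cauchy–Schwarz therefore gives

$$\Pr(\widehat\eta\in\mathcal B)^2\le \mathbb EZ_{\eta_0}\cdot\sum_{\eta\in\mathcal B}\mathbb EZ_\eta^{-1}.\tag{1}$$

We take $Z_\eta$ to be the exponentiated empirical excess loss and $\mathcal B$ to be the points of large excess risk. The moment condition then bounds the right side by $\delta^2$.

### 4.2 Comparison with Earlier Arguments

Table 1 compares four routes from the moment condition to the excess risk. All four use independence to multiply exponential moments, and all finish with the same deterministic step. The two middle rows are our specializations of the cited methods to this theorem.

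Table 1: **Steps beyond those common to all routes.** Here $\kappa=B+b$ and $M_n=|\Theta_n|$.

| Route | Steps | Bound on $ne_{\widehat\eta}-3C_{\rm app}$ |
|---|---|---|
| Source paper | Derive Bernstein's tail bound by optimizing $\lambda$ and inverting; linearize its square root; take a union over $2M_n$ tails; chain through the empirical risks | $4\kappa\log(2M_n/\delta)$ |
| Fixed $\lambda$, after Barron (1991) | Bound each lower deviation; take a union over the grid; bound the upper deviation at $\eta_0$; split $\delta$; chain through the empirical risks | $2\kappa\log(4M_n/\delta^2)$ |
| ESI, after Grünwald et al. (2023) | Transfer the pointwise inequalities to the random index $\widehat\eta$; chain to $\eta_0$ by Hölder; convert to a probability by Markov | $2\kappa\log(M_n/\delta^2)$ |
| This note | Bound the indicator of a poor selection; apply Cauchy–Schwarz | $2\kappa\log(M_n/\delta^2)$ |

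Each earlier route proves an inequality between the population and empirical risks at $\widehat\eta$, and then eliminates the empirical risk. Inequality (1) needs neither stage. Appendix B shows that the factor $\mathbb EZ_{\eta_0}$ cannot be left uncontrolled, so the one-sided arguments for an on-grid comparator do not suffice here.

## 5 CONCLUSION

The generative error bound for active-score calibration follows from two exponential moments, one use of Cauchy–Schwarz and the triangle inequality. Uniform control of the empirical risks is unnecessary.

**Limitations.** The earlier proofs are already short, and the saving lies entirely in the probabilistic step. It is largest against the source paper and smallest against the ESI route, which uses related ingredients and reaches the same constant. We do not count the source paper's Lemmas C.6 and C.7 as savings, since its own proof does not logically depend on them. Stability, curvature and the moment condition remain hypotheses, as in the original theorem.

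## A PROOF OF THE GENERATIVE ERROR BOUND

### A.1 Assumptions

The following are taken from Assumptions C.2, C.4 and C.5 of the source paper, respectively. Its other hypotheses are not needed.

**Assumption A.1** (Stability)**.** The map $g$ is $L_g$-Lipschitz, and for every $\eta\in\Theta_n$,

$$W_2(Q_\eta,Q_{\eta^\dagger})\le C_{\rm stab}\sup_t\mathbb E\|S_\eta(\mathbf m_t,t)-S_{\eta^\dagger}(\mathbf m_t,t)\|_2 .$$

**Assumption A.2** (Curvature)**.** For some $c_{\rm curv}>0$ and every $\eta\in\Theta_n$, we have $e_\eta\ge c_{\rm curv}\,\rho^2(\eta,\eta^\dagger)$.

**Assumption A.3** (Grid and moments)**.** The grid $\Theta_n$ is deterministic, has $M_n\le(An)^{d_{\rm un}}$ points with $A>1$, and contains a point $\eta_0$ with $ne_{\eta_0}\le C_{\rm app}$. For some $B,b>0$ and every $\eta\in\Theta_n$,

$$\log\mathbb E\exp\big(\lambda(f_\eta(X)-e_\eta)\big)\le\frac{Be_\eta\lambda^2}{2(1-b|\lambda|)},\qquad|\lambda|<1/b.\tag{2}$$

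All constants are independent of $n$.

### A.2 Main Result: Error Control via the Selection Event

**Theorem A.4** (Explicit generative error bound)**.** *Let Assumptions A.1–A.3 hold, let $\delta\in(0,1)$, and set*

$$\kappa=B+b,\qquad r=3C_{\rm app}+2\kappa\log(M_n/\delta^2).$$

*With probability at least $1-\delta$, every empirical minimizer $\widehat\eta$ satisfies $ne_{\widehat\eta}\le r$ and*

$$W_2(G_{\widehat\eta},P_T)\le E_{\rm approx}+E_{\rm VAE}+L_gC_{\rm stab}\sqrt{\frac{r}{c_{\rm curv}\,n}}.\tag{3}$$

*In particular, Theorem 4.1 holds with $C_{\rm score}=L_gC_{\rm stab}\sqrt{\max\{5C_{\rm app},4\kappa\}/c_{\rm curv}}$.*

*Proof.* **(i) Selection.** The empirical minimizers are the minimizers of $Z_\eta=\exp\big(\kappa^{-1}\sum_if_\eta(X_i)\big)$. At $\lambda=\pm1/\kappa$ the right side of (2) equals $e_\eta/(2\kappa)$, so independence of the examples gives

$$\mathbb EZ_\eta\le\exp\Big(\frac{3ne_\eta}{2\kappa}\Big),\qquad \mathbb EZ_\eta^{-1}\le\exp\Big(-\frac{ne_\eta}{2\kappa}\Big).$$

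Let $\mathcal B=\{\eta\in\Theta_n:ne_\eta>r\}$, and let $\mathcal F$ be the event that some minimizer lies in $\mathcal B$. A minimizer has $Z_{\eta_0}Z_{\widehat\eta}^{-1}\ge1$, so $\mathbf 1_{\mathcal F}\le\big(Z_{\eta_0}\sum_{\eta\in\mathcal B}Z_\eta^{-1}\big)^{1/2}$. By Cauchy–Schwarz,

$$\Pr(\mathcal F)^2\le\mathbb EZ_{\eta_0}\cdot\sum_{\eta\in\mathcal B}\mathbb EZ_\eta^{-1}\le M_n\exp\Big(\frac{3C_{\rm app}-r}{2\kappa}\Big)=\delta^2 .$$

**(ii) Decoding.** Pushing a coupling through $g$ multiplies $W_2$ by at most $L_g$, and $g_\#Q_T=(D\circ E)_\#P_T$. For every grid point, the triangle inequality through $G_{\eta^\dagger}$ and $g_\#Q_T$ therefore gives

$$W_2(G_\eta,P_T)\le L_gW_2(Q_\eta,Q_{\eta^\dagger})+E_{\rm approx}+E_{\rm VAE}.$$

Since an $L^1$ norm is at most the $L^2$ norm, Assumptions A.1 and A.2 give

$$W_2(Q_\eta,Q_{\eta^\dagger})\le C_{\rm stab}\,\rho(\eta,\eta^\dagger)\le C_{\rm stab}\sqrt{e_\eta/c_{\rm curv}}.$$

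Outside $\mathcal F$ we have $e_{\widehat\eta}\le r/n$, which proves (3). Finally, $3\le5\log2$ and $\log M_n\le d_{\rm un}\log(An)$ give

$$r\le\max\{5C_{\rm app},4\kappa\}\,\big[d_{\rm un}\log(An)+\log(2/\delta)\big].\qquad\square$$

*Remark A.5 (Strength of the bound).* The source paper's proof yields (3) with $3C_{\rm app}+4\kappa\log(2M_n/\delta)$ in place of $r$. That quantity exceeds $r$ by $2\kappa\log(4M_n)$. Theorem A.4 thus implies the original bound with its original constant as well.

## B NECESSITY OF THE COMPARATOR MOMENT

This appendix is not used in the proof. If $\eta^\dagger$ lies on the grid, we may take $\eta_0=\eta^\dagger$. Then $Z_{\eta_0}=1$, and only negative $\lambda$ is needed in (2). For general losses and an off-grid optimum, negative $\lambda$ is not enough.

**Proposition B.1** (Lower-tail control is insufficient)**.** *There are excess losses on two-point grids that satisfy $ne_{\eta_0}\le2$ and satisfy (2) for negative $\lambda$ with $B=b=1$, but for which $\Pr(e_{\widehat\eta}=1)\ge n^{-3}$. Hence the guarantee $ne_{\widehat\eta}\le r$ fails at $\delta=n^{-3}/2$ for all large $n$.*

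*Proof.* Let $Y=n$ with probability $n^{-3}$ and $Y=0$ otherwise. Set $f_{\eta_0}=1/n+Y$ and $f_{\eta_1}\equiv1$. Then $1/n\le e_{\eta_0}\le2/n$. For $s\ge0$, the inequality $\exp(-x)\le1-x+x^2/2$ on $x\ge0$ gives

$$\log\mathbb E\exp\big(-s(Y-\mathbb EY)\big)\le\frac{s^2\,\mathbb EY^2}{2}=\frac{s^2}{2n}\le\frac{e_{\eta_0}s^2}{2}.$$

So (2) holds at $\eta_0$ for negative $\lambda$, and it holds trivially at $\eta_1$.

With probability $n^{-3}$ the first example has $Y=n$. In that case $\sum_if_{\eta_0}(X_i)\ge n+1>\sum_if_{\eta_1}(X_i)$, so $\widehat\eta=\eta_1$ and $ne_{\widehat\eta}=n$. At $\delta=n^{-3}/2$, however, $r=O(\log n)$. $\square$
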